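\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Te}{T_{\rm eff}}
\newcommand{\Fm}{F_{\min}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\OPT}{OPT}

\title[The hardness of privacy allocation]{The hardness of privacy allocation: a sharp approximation threshold for clipped linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Biccari and Song treat the noise schedule of private gradient descent as an open-loop control. They minimize its terminal error globally for linear dynamics, and up to stationarity for nonlinear dynamics. We determine how far the second guarantee can be improved. For clipped linear regression run for $T$ steps, uniform allocation of the privacy budget is within a factor $T^2$ of the optimum. We prove that no polynomial-time method achieves the factor $T^2-1$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The bound holds for full batches, whitened features, unit step size, initialization at the least-squares solution and any fixed budget, even against schedules with nonincreasing noise. Multiplying the budget by $\gamma$ divides the threshold only by $\gamma$. With ridge regularization of order up to $(\log T)/T$, geometric allocation is optimal in the same sense. Without any complexity assumption, we also give smooth convex examples on which their adjoint mirror descent stays a factor $T^2-o(1)$ above the optimum.
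\end{abstract}
\maketitle

\section{Introduction}

Private gradient descent clips each record's gradient and adds Gaussian noise to the average \cite{abadi}. Under zero-Concentrated Differential Privacy (zCDP), the privacy charges of the iterations add up \cite{bun}, so a fixed budget can be divided among them in any proportions. Biccari and Song \cite{bs} choose these proportions to minimize the expected squared distance between the noisy and the noiseless final iterates. For linear dynamics they obtain the minimizer in closed form. For nonlinear dynamics they propose Privacy-Budget Adjoint Mirror Descent (PB-AMD) and prove that it approaches stationarity.

Stationarity does not compare the computed schedule with the best one. We therefore ask:
\begin{quote}
\emph{what approximation ratio can an efficient method guarantee for the allocation of a privacy budget through nonlinear training dynamics?}
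\end{quote}
We answer this question when the only nonlinearity is the clipping that privacy itself requires. The best possible guarantee is already attained by a schedule that ignores the data.

\subsection{Problem formulation and scope}

An \emph{instance} consists of records $(a_i,b_i)\in\R^d\times\R$ for $1\le i\le N$, a clipping level $C>0$, a ridge parameter $\lambda\ge0$, a step size $\eta>0$, an initial point $\theta_0$, a budget $\rho>0$ and a horizon $T$. As the input of an algorithm, all numbers are rational and $T$ is written in unary. The records form the public design model of \cite{bs}, so the algorithm may inspect them freely. We assume the usual step-size condition
\[
 \eta(\|H\|_{\rm op}+\lambda)\le1,\qquad H:=\frac1N\sum_i a_ia_i^\top\ne0 .
\]
Write $\clip_C$ for the projection onto the Euclidean ball of radius $C$, and set
\[
 g(\theta):=\frac1N\sum_i\clip_C\big((\ip{a_i}{\theta}-b_i)a_i\big).
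\]
A \emph{schedule} $q\in(0,\infty)^T$ has total zCDP charge $|q|:=\sum_tq_t$. It drives the recursion
\begin{equation}\label{eq:dyn}
 \theta_{t+1}=\theta_t-\eta\big(g(\theta_t)+\lambda\theta_t\big)+\sigma_t\xi_t,
 \qquad \sigma_t:=\frac{2\eta C}{N\sqrt{2q_t}},\qquad 0\le t<T,
\end{equation}
with independent $\xi_t\sim\mathcal N(0,I_d)$. Let $\bar\theta_t$ solve the same recursion without noise. The allocation problem of \cite{bs} is
\begin{equation}\label{eq:opt}
 \OPT:=\inf_{|q|\le\rho}F(q),\qquad F(q):=\E\|\theta_T-\bar\theta_T\|^2 .
\end{equation}

Our lower bounds use only \emph{standard} instances, defined by
\[
 H=I_d,\qquad \sum_ib_ia_i=0,\qquad g(0)=0,\qquad\theta_0=0,\qquad\eta=\frac1{1+\lambda}.
\]
Here the origin is the unique least-squares (or ridge) solution, clipping does not displace it, and $\bar\theta_t\equiv0$. The expected excess empirical risk equals $\frac{1+\lambda}2F(q)$, so the results apply to the training loss as well as to tracking. Without clipping, a standard instance would forget its past at every step, and \eqref{eq:opt} would be trivial.

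The results concern the worst case. The dimension and sample size of our instances are polynomials of high degree in $T$, and we make no claim about typical data.

\subsection{Related work and positioning}

\subsubsection{Temporal privacy allocation}
Lee and Kifer \cite{lee} adapt the per-step charges during training. Hong, Wang and Zhou \cite{hong} derive geometric schedules by minimizing an upper bound on the excess risk; Proposition~\ref{prop:geo} below is an elementary variant of their calculation. Biccari and Song \cite{bs} optimize the true error instead of a bound, and use the uniform and geometric rules as baselines, under the names Uniform and Decay. We know of no earlier lower bound on the approximability of \eqref{eq:opt}. Table~\ref{tab:rel} compares the guarantees.

\begin{table}[ht]\centering\small
\begin{tabular}{lll}\toprule
Work & Dynamics & Guarantee for the schedule\\\midrule
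\cite{hong} & Polyak--\L ojasiewicz losses & Minimizes an upper bound\\
\cite[Proposition 4.5]{bs} & Linear & Global optimum\\
\cite[Theorem 4.2]{bs} & Smooth nonlinear & Stationarity\\
This paper & Clipped least squares & Best polynomial-time approximation ratio\\\bottomrule
\end{tabular}
\medskip\caption{Guarantees for temporal privacy allocation.}\label{tab:rel}
\end{table}

\subsubsection{Complexity of control and tuning}
Open-loop control of a general finite Markov decision process is NP-complete \cite{pt}. Online gradient descent can simulate polynomial-space computations when its examples arrive in an adversarial order \cite{crw}. Agarwal, Goel and Zhang \cite{agz} build a nonconvex ``combination lock'' that only one learning-rate schedule opens. Sharma \cite{sharma} proves NP-hardness of tuning a step size on possibly discontinuous piecewise-quadratic objectives, and of tuning a Lasso penalty on data with exponentially separated entries. In \eqref{eq:dyn}, by contrast, a single convex loss is used at every step, training starts at its minimizer, and the control is only the variance of centered isotropic noise.

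\subsubsection{Proof methodology}
Clipped least-squares gradients are gradients of Huber losses \cite{sstt}; see also \cite{brown}. We use this fact to build rectified linear units from records. We take the function $\Psi$ in \eqref{eq:psi}, and its connection with positive cuts, from Froese, Grillo and Skutella \cite{fgs}. The new ingredient is a convex system that reads a cut from the noise levels, tests it, and then erases both the noise and its own computation.

\subsection{Main contributions}
\begin{itemize}
\item[1.] \emph{A sharp approximation threshold.} Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time method improves the ratio of uniform or geometric allocation, even by an inverse-polynomial additive amount. The trade-off with extra budget is also sharp (Theorem~\ref{thm:main}).
\item[2.] \emph{An unconditional limit for PB-AMD.} Under all the assumptions of \cite{bs}, and for a convex loss, every iterate can be a factor $T^2-o(1)$ from optimal (Corollary~\ref{cor:amd}).
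\end{itemize}

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, and $t_+:=\max\{t,0\}$. The function $\cl_\omega$ truncates to $[-\omega,\omega]$. We put $\sh(t):=t-\cl_1(t)$ and $\Lambda(t):=(1-|t|)_+$. Scalar functions act on vectors coordinatewise, and $\mathbf 1_S$ is the indicator vector of $S$.

\subsection{Organization}
Section~\ref{sec:res} states the threshold and its consequences. Section~\ref{sec:con} constructs the hard instances, and Section~\ref{sec:end} lists what remains open. The proofs are in Appendices~\ref{app:res} and~\ref{app:con}.

\section{The approximation threshold}\label{sec:res}

\subsection{The guarantee of geometric allocation}
Define
\[
 r:=1-\eta\lambda,\qquad \Te:=\sum_{j=0}^{T-1}r^j,\qquad
 \Fm:=\frac{2d\eta^2C^2}{N^2\rho},\qquad U(q):=d\sum_{t=0}^{T-1}r^{2(T-1-t)}\sigma_t^2 .
\]
Thus $\Fm$ is the error caused by the last perturbation when it receives the entire budget, and $U(q)$ is the error when only the ridge term removes noise. The geometric schedule is $q_t^{\rm geo}:=\rho\,r^{T-1-t}/\Te$. For $\lambda=0$ it is uniform, and $\Te=T$.

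\begin{proposition}\label{prop:geo}
For every instance and schedule,
\[
 d\sigma_{T-1}^2\le F(q)\le U(q),\qquad U(q)\ge\frac{\rho}{|q|}\Te^2\Fm,\qquad U(q^{\rm geo})=\Te^2\Fm .
\]
In particular, $\OPT\ge\Fm$ and $F(q^{\rm geo})\le\Te^2\OPT$.
\end{proposition}

This ratio compares two opposite extremes: the data remove none of the past noise, or all of it. One might expect that an algorithm which reads the data could do much better.

\subsection{A matching lower bound}

\begin{theorem}\label{thm:main}
Fix a rational $\rho>0$ and an integer $c\ge1$. Let $\lambda\ge0$ and $\gamma_1,\gamma_2\ge1$ be rational-valued functions of $T$, computable in time polynomial in $T$, such that for all large $T$
\[
 (1+\lambda)^T\le T^c,\qquad \gamma_1\gamma_2\le\Te^2-T^{-c},
\]
where $\Te$ is computed with $r=1/(1+\lambda)$. Suppose that a randomized polynomial-time algorithm, on every standard instance with these values of $\rho$ and $\lambda$, returns with probability at least $2/3$ a schedule satisfying
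\[
 F(q)\le\gamma_1\OPT,\qquad |q|\le\gamma_2\rho .
\]
Then $\mathsf{NP}\subseteq\mathsf{BPP}$. The same holds if the infimum defining $\OPT$ is restricted to schedules with $\sigma_0\ge\dots\ge\sigma_{T-1}$.
\end{theorem}

By Proposition~\ref{prop:geo}, the schedule $\gamma_2q^{\rm geo}$ meets both requirements whenever $\gamma_1\gamma_2\ge\Te^2$. The threshold is therefore sharp up to $T^{-c}$. Two cases with $\gamma_2=1$ are worth recording.
\begin{itemize}
\item For $\lambda=0$, uniform allocation has ratio $T^2$, and the ratio $T^2-1$ is hard.
\item For $\lambda=\lceil3\log_2T\rceil/T$, the clipped loss is strongly convex, with condition number at most $\kappa=1+1/\lambda$. For large $T$ we have $\kappa^2-\frac12\le\Te^2\le\kappa^2$. Geometric allocation has ratio $\kappa^2$, and $\kappa^2-1$ is hard.
\end{itemize}

The theorem rests on a gap construction. Let $w$ be a nonzero symmetric $n\times n$ integer matrix with zero diagonal, and put
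\begin{equation}\label{eq:psi}
 W:=\sum_{i<j}|w_{ij}|,\qquad \Psi(s):=\sum_{i<j}w_{ij}|s_i-s_j|\quad(s\in\R^n).
\end{equation}
A \emph{positive cut} is a set $S\subset\{1,\dots,n\}$ with $\Psi(\mathbf 1_S)\ge1$. We have $\Psi(s)=\int_\R\Psi(\mathbf 1_{\{i:s_i>t\}})\,dt$. Hence $\Psi\le0$ on all of $\R^n$ if there is no positive cut.

\begin{theorem}\label{thm:gap}
Fix $\rho$ and $c$ as above. Let $T\ge(24nW)^4$ be sufficiently large in terms of $\rho$ and $c$, and let $\lambda\ge0$ be rational with $(1+\lambda)^T\le T^c$. One can construct in polynomial time a standard instance with the following properties, where $\varepsilon:=T^{-c}$ and $\bar U:=2T^2\Fm$.
\begin{itemize}
\item[(a)] If $w$ has a positive cut, some schedule $q^\dagger$ with nonincreasing noise satisfies $|q^\dagger|=\rho$ and $F(q^\dagger)\le(1+\varepsilon)\Fm$.
\item[(b)] Let $|q|\le T^2\rho$. Then $F(q)\ge(1-\varepsilon)\min\{U(q),\bar U\}$, provided that
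\begin{equation}\label{eq:cases}
 w\text{ has no positive cut},\quad\text{or}\quad U(q)\le\bar U,\quad\text{or}\quad U(q)\ge d\bar U .
\end{equation}
\end{itemize}
Both properties persist when $g$ is replaced by a continuous field at uniform distance at most $1/T$.
\end{theorem}

So $\OPT$ is close to one of the two extremes $\Fm$ and $\Te^2\Fm$, and telling which is NP-hard.

\subsection{Consequences for adjoint mirror descent}

PB-AMD works on $Q=\{q:|q|=\rho,\ q_t\ge q_{\min}\}$. Let $D$ be the Bregman divergence of the negative entropy. With exact gradients and step size $\alpha$, the iterate $q^{j+1}$ minimizes over $Q$ the convex function
\[
 \mathcal M_j(q):=F(q^j)+\ip{\nabla F(q^j)}{q-q^j}+\alpha^{-1}D(q,q^j).
\]
The step-size condition of \cite[Theorem 4.2]{bs} is $\alpha L_F<1$, where $L_F$ is a relative-smoothness constant of $F$. It ensures that $F\le\mathcal M_j$ on $Q$.

\begin{corollary}\label{cor:amd}
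Fix $\rho$ and $c$. For every large $T$ there is a smoothly clipped least-squares model, with a convex loss and satisfying assumptions (A1)--(A7) of \cite{bs}, for which the following holds. For every sufficiently small floor $q_{\min}$ and every step size with $\alpha L_F<1$, exact-gradient PB-AMD started at the uniform schedule satisfies
\[
 F(q^j)\ge(T^2-T^{-c})\min_QF\qquad\text{for all }j\ge0 .
\]
\end{corollary}

\begin{remark}
The saturation argument of \cite{bs} shows that $F$ increases with the last variance, and leaves the earlier ones open. Take $\lambda=0$ in Theorem~\ref{thm:gap}(a). The schedule $(\rho/T,\dots,\rho/T,\rho)$ adds less noise at every step than the schedule $q^\dagger$ constructed below. Yet by (b) its error is at least $(1-\varepsilon)(T^2-T+1)\Fm$.
\end{remark}

\section{Construction of the hard instances}\label{sec:con}

Throughout this section and Appendix~\ref{app:con}, we work under the hypotheses of Theorem~\ref{thm:gap}. Put
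\[
 P:=T^k,\qquad\delta:=1/P,\qquad M:=4\lfloor T^{1/4}/4\rfloor\ge24nW .
\]
We write $X=O^*(Y)$ if $|X|\le T^aY$ for large $T$, where the exponent $a$ depends only on $c$. In particular, $a$ does not depend on $k$. The integer $k$ is fixed large enough in terms of $c$, and then $T$ is taken large. Note that
\begin{equation}\label{eq:r}
 r=\eta=\frac1{1+\lambda},\qquad r^T\ge T^{-c},\qquad 1-r\le\frac{c\ln T}T\le M^{-3}.
\end{equation}

\subsection{Registers and dynamics}
Let $m:=P^{76}$ and $m':=P^{74}$. The parameter vector is
\[
 \theta=(p,u,s,y,x,z)\in\R^{m'}\times\R\times\R^n\times\R\times\R^m\times\R ,
\]
so $m\le d\le(1+2\delta^2)m$. The six blocks have the following roles.
\begin{itemize}
\item The \emph{probe} $p$ holds the latest noise vector, and the \emph{meter} $u$ measures its size.
\item The \emph{memory} cell $s_i$ is charged when the meter shows level $i$, and then counts down to zero. A schedule can thus enter a set $S$, one element at a time.
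\item The \emph{flag} $y$ accumulates $\Psi$ of the memory, and also counts down.
\item The \emph{bank} $x$ contains almost all coordinates. It retains its noise while the flag is down, and loses it while the flag is up.
\item The \emph{guard} $z$ penalizes noise so large that it could raise the flag directly.
\end{itemize}
A gradient field couples blocks in both directions. We make the backward couplings negligible by measuring the blocks in different units:
\[
 \hat p:=p/P^{37},\qquad\hat u:=u/P^{72},\qquad\hat s:=s/P^{70},\qquad\hat y:=y/P^{58}.
\]

Set $\beta:=1-\delta$, $\beta_y:=1-\delta^{21}$, $\nu_{\pm1}:=M$ and $\nu_0:=-2M$. Define
\begin{equation}\label{eq:Phi}
 \Phi(\theta):=\big(\beta^2p,\ \beta^2u,\ \cl_{P^{70}}(\beta^2s),\ \cl_{P^{58}}(\beta_y^2y),\ 0,\ 0\big)+\sum_{(v,\tau)}(\ip v\theta-\tau)_+\,v ,
\end{equation}
where the sum runs over the \emph{ramps} $(v,\tau)$ of Table~\ref{tab:ramps}.

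\begin{table}[ht]\centering\small
\begin{tabular}{lllll}\toprule
Index & Copies & $\ip v\theta$ & $\tau$ & $(\ip v\theta-\tau)_+$\\\midrule
$1\le j\le m'$ & $1$ & $\delta p_j-\delta^{38}u$ & $P^{35}$ & $P^{36}\mathsf A_j$\\
$1\le i\le n$, $l\in\{-1,0,1\}$ & $|\nu_l|$ & $\delta u-\sgn(\nu_l)\delta s_i$ & $(2i+l)P^{71}$ & $P^{71}\mathsf B_{il}$\\
ordered pairs $i\ne j$ & $|w_{ij}|$ & $\delta(s_i-s_j)-\sgn(w_{ij})\delta^{11}y$ & $P^{68}$ & $P^{69}\mathsf C_{ij}$\\
$1\le j\le m$, both signs & $2$ & $\frac\beta2(\pm x_j+2\delta^{57}y)$ & $\beta P/2$ & $\frac\beta2\mathsf D_j^\pm$\\\bottomrule
\end{tabular}
\medskip\caption{The ramps in \eqref{eq:Phi}.}\label{tab:ramps}
\end{table}

With $h:=P(2\hat y-1)$, the quantities in the last column are
\begin{align*}
 \mathsf A_j&=(\hat p_j-\delta-\delta^2\hat u)_+, &
 \mathsf B_{il}&=(\hat u-2i-l-\sgn(\nu_l)\delta^2\hat s_i)_+,\\
 \mathsf C_{ij}&=(\hat s_i-\hat s_j-\delta-\sgn(w_{ij})\delta^{22}\hat y)_+, &
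 \mathsf D_j^\pm&=(h\pm x_j)_+ .
\end{align*}
The blocks of $\theta-\Phi(\theta)$, marked by primes, are therefore
\begin{equation}\label{eq:map}
\begin{aligned}
 \hat p_j'&=(1-\beta^2)\hat p_j-\delta^2\mathsf A_j,\\
 \hat u'&=(1-\beta^2)\hat u+\frac1{m'}\sum_j\mathsf A_j-\delta^2\sum_{i,l}|\nu_l|\mathsf B_{il},\\
 \hat s_i'&=\hat s_i-\cl_1(\beta^2\hat s_i)+\sum_l\nu_l\mathsf B_{il}-\delta^2\sum_{j\ne i}|w_{ij}|(\mathsf C_{ij}-\mathsf C_{ji}),\\
 \hat y'&=\hat y-\cl_1(\beta_y^2\hat y)+\sum_{i\ne j}w_{ij}\mathsf C_{ij}-\frac{\beta^2\delta^{39}}m\sum_j(\mathsf D_j^++\mathsf D_j^-),\\
 x_j'&=x_j-\frac{\beta^2}2(\mathsf D_j^+-\mathsf D_j^-),\qquad\qquad z'=z .
\end{aligned}
\end{equation}

\subsection{Realization by a regression dataset}

\begin{proposition}\label{prop:data}
There is a standard instance with real labels and $C=N$ such that $g=\Phi$ on the ball $\|\theta\|\le R:=P^{77}$. On all of $\R^d$, the last coordinate of $\theta-g(\theta)$ is an odd nondecreasing function of $z$ alone. Moreover, one can compute in polynomial time a rational standard instance, with the same $N$ and $C$, whose field is uniformly within $1/T$ of $g$.
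\end{proposition}

For the instance with real labels, we write $\theta':=\theta-g(\theta)$. The recursion \eqref{eq:dyn} becomes
\begin{equation}\label{eq:dyn2}
 \theta_{t+1}=r\theta_t'+\sigma_t\xi_t,\qquad \sigma_t^2=2r^2/q_t,\qquad \Fm=2dr^2/\rho .
\end{equation}

\subsection{The two regimes}

The next two propositions concern this instance. If there is no positive cut, the flag stays down whatever the memory contains.

\begin{proposition}\label{prop:no}
Under \eqref{eq:cases}, $F(q)\ge(1-O^*(\delta))\min\{U(q),\bar U\}$.
\end{proposition}

If there is one, entering it costs almost no privacy, because it is entered at high noise levels. The difficulty is that the memory and the flag are then much larger than the error we aim for. We time the countdown so that the flag is still up at the last step and is erased by that same step.

\begin{proposition}\label{prop:yes}
If $w$ has a positive cut, there is a schedule $q^\dagger$ with nonincreasing noise such that $|q^\dagger|=\rho$, $q_t^\dagger\le2\delta$ for $t<T-1$, and $F(q^\dagger)\le(1+O^*(\delta))\Fm$.
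\end{proposition}

\section{Conclusion}\label{sec:end}

Optimizing a privacy schedule through the training dynamics can reduce the error by a factor close to $T^2$, already for linear regression. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient method can guarantee a non-negligible part of this gain. Global guarantees better than Proposition~\ref{prop:geo} must therefore use more than convexity, smoothness and well-conditioned features.

Our construction needs a growing dimension, a growing condition number of the clipped loss, and the step size $1/(\|H\|_{\rm op}+\lambda)$. We have not determined the threshold when the dimension or that condition number is bounded, or when the step size is much smaller.

\appendix
\section{Proofs of the results in Section~\ref{sec:res}}\label{app:res}

\subsection{Proofs: The guarantee of geometric allocation}

\begin{proof}[Proof of Proposition~\ref{prop:geo}]
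For $a\ne0$,
\begin{equation}\label{eq:huber}
 \clip_C\big((\ip a\theta-b)a\big)=\cl_{C/\|a\|}(\ip a\theta-b)\,a .
\end{equation}
Thus $g$ is continuous and piecewise affine, with symmetric Jacobians between $0$ and $H$. The Jacobians of $G(\theta):=r\theta-\eta g(\theta)$ lie between $0$ and $rI_d$, so $G$ is $r$-Lipschitz. As $\xi_t$ is centered and independent of $\theta_t$,
\[
 \E\|\theta_{t+1}-\bar\theta_{t+1}\|^2=\E\|G(\theta_t)-G(\bar\theta_t)\|^2+d\sigma_t^2 .
\]
This gives both bounds on $F$. The claims about $U(q)=\rho\Fm\sum_tr^{2(T-1-t)}/q_t$ follow from the Cauchy--Schwarz inequality and its equality case.
\end{proof}

\subsection{Proofs: A matching lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take the rational instance of Proposition~\ref{prop:data}. Every field considered in the theorem is within $2/T$ of the field with real labels, whose step map is nonexpansive. Under the same noise, the two terminal iterates therefore differ by at most $2$. The same holds for the noiseless iterates, so $\sqrt{F(q)}$ changes by at most $4$.

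By Proposition~\ref{prop:geo}, $\min\{U(q),\bar U\}\ge\Fm/T^2$ when $|q|\le T^2\rho$. Also $\Fm/T^2\ge P^2$ by \eqref{eq:dyn2}. Hence the bounds of Propositions~\ref{prop:no} and~\ref{prop:yes} change by factors $1\pm O^*(\delta)$. Choose $k$ so that the resulting terms $O^*(\delta)$ are at most $T^{-c}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Deciding whether a positive cut exists is NP-complete \cite{fgs}. We give a reduction that also makes $W$ polynomial. It is NP-complete to decide whether an unweighted graph has a cut with at least $k_0$ edges \cite{gjs}. Let its vertices be $1,\dots,n-2$, with $1\le k_0\le n^2$. Give its edges weight $1$ and its non-edges weight $0$, and set
\[
 w_{i,n-1}=w_{i,n}=-n\quad(i\le n-2),\qquad w_{n-1,n}=n(n-2)-k_0+1 .
\]
A cut separating $n-1$ from $n$ has weight equal to its number of original edges, minus $k_0-1$. Any other cut has a side $S$ containing neither vertex, and has weight at most $n|S|-2n|S|\le0$. So a positive cut exists exactly when the graph has a cut of size at least $k_0$, and $W=O(n^2)$.

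Apply Theorem~\ref{thm:gap} with $c+3$ in place of $c$, and with $T$ polynomial in $n$. Then $\varepsilon=T^{-c-3}$. Put $F_1:=\Te^2\Fm/\gamma_2$, and note that $\gamma_2\le T^2$. If there is no positive cut, Proposition~\ref{prop:geo} and part (b) give $F(q)\ge(1-\varepsilon)F_1$ whenever $|q|\le\gamma_2\rho$. If there is one, part (a) shows that a successful run of the algorithm returns $q$ with
\[
 F(q)\le\gamma_1(1+\varepsilon)\Fm\le(1+\varepsilon)(1-T\varepsilon)F_1\le(1-3\varepsilon)F_1 .
\]
By (b), such a schedule has $U(q)<d\bar U$.

Now run the algorithm, and answer ``no'' if $|q|>\gamma_2\rho$ or $U(q)\ge d\bar U$. Otherwise all $\sigma_t$ are polynomially bounded. So is the fourth moment of $\|\theta_T\|\le\sum_t\sigma_t\|\xi_t\|$. By Chebyshev's inequality, polynomially many simulations estimate $F(q)$ within $\varepsilon F_1/2$ with probability $0.99$. Polynomially many bits of precision suffice, since a nonexpansive recursion accumulates rounding errors at most additively. Answer ``yes'' if the estimate is below $(1-2\varepsilon)F_1$. In both cases the answer is correct with probability at least $0.65$.
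\end{proof}

\subsection{Proofs: Consequences for adjoint mirror descent}

\begin{proof}[Proof of Corollary~\ref{cor:amd}]
Use Theorem~\ref{thm:gap} with exponent $c+3$, $\lambda=0$, $n=2$ and $w_{12}=1$. Let $\chi$ be the convolution of $\cl_1$ with a smooth even probability density supported in $[-1/(CT),1/(CT)]$. Replace \eqref{eq:huber} by
\[
 C\,\chi\big(\|a\|(\ip a\theta-b)/C\big)\,a/\|a\| .
\]
This is the gradient of a smooth convex function. It has norm at most $C$ and bounded derivatives of all orders. Hence (A1)--(A7) hold, as in \cite[Remark 3.1]{bs}. The field changes by at most $1/T$, so Theorem~\ref{thm:gap} still applies. So does the proof of Proposition~\ref{prop:geo}, since $0\le\chi'\le1$. For a small floor we have $q^\dagger\in Q$, and thus $\min_QF\le(1+\varepsilon)\Fm$.

On the segment from $q^j$ to $q^{j+1}$, convexity gives $F\le\mathcal M_j\le\mathcal M_j(q^j)=F(q^j)$. Therefore $F\le F(q^0)\le T^2\Fm$ along the whole polygonal path of the iterates. At its start, $U=\bar U/2$. At a point with $U=\bar U$, part (b) would give $F\ge2(1-\varepsilon)T^2\Fm$, which is impossible. By continuity, $U<\bar U$ along the path. Part (b) and Proposition~\ref{prop:geo} now give $F(q^j)\ge(1-\varepsilon)T^2\Fm$. Finally, $T^2(1-\varepsilon)/(1+\varepsilon)\ge T^2-T^{-c}$.
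\end{proof}

\section{Proofs of the results in Section~\ref{sec:con}}\label{app:con}

\subsection{Proofs: Realization by a regression dataset}

\begin{proof}[Proof of Proposition~\ref{prop:data}]
We first construct records for the field $\sum_i\clip_1((\ip{a_i}\theta-b_i)a_i)$, and rescale at the end.

\emph{Curvature.} Let $\Sigma$ be the matrix of the quadratic form
\[
 \beta^2(\|p\|^2+u^2+\|s\|^2)+\beta_y^2y^2+\sum_{(v,\tau)}\ip v\theta^2 .
\]
The four rows of Table~\ref{tab:ramps} contribute to the last sum at most
\[
 2\delta^2(\|p\|^2+u^2),\quad 8Mn\delta^2(u^2+\|s\|^2),\quad 8W\delta^2\|s\|^2+4W\delta^{22}y^2,\quad \beta^2\|x\|^2+4\delta^{38}y^2 ,
\]
respectively. In the fourth row, the cross terms cancel between the two signs. Since $1-\beta^2\ge\frac32\delta$ and $1-\beta_y^2\ge\frac32\delta^{21}$, we obtain $\Sigma\preceq(1-\delta^{21})I_d$. In particular, every ramp has $\|v\|\le1$. Every ramp also has $\tau\ge1$.

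\emph{Diagonal terms.} Put $K:=P^{39}$, and let $\mathbf e_i$ be a coordinate vector. By \eqref{eq:huber}, $J^2$ copies of the record $(\beta\mathbf e_i/J,0)$ contribute $\cl_{J^2}(\beta^2\theta_i)\mathbf e_i$ to the field, and $\beta^2\mathbf e_i\mathbf e_i^\top$ to the Gram matrix. Use $J=K$ for $p$ and $u$, and $J=P^{35}$ for $s$. For $y$, use $J=P^{29}$ and replace $\beta$ by $\beta_y$. As $K^2\ge R$, these records give the first term of \eqref{eq:Phi} on the ball.

\emph{Ramps.} For each ramp, put $\omega:=K^2/\|v\|\ge R$ and $b:=\tau+\omega$. Add $K^2$ copies of $(v/K,b/K)$ and $K^2$ copies of $(v/K^2,-b)$. Their field is
\begin{equation}\label{eq:pair}
 \big[\cl_\omega(\ip v\theta-b)+\cl_\omega(K^{-2}\ip v\theta+b)\big]v .
\end{equation}
On the ball, $K^{-2}|\ip v\theta|\le1\le\tau$, so the second truncation equals $\omega$. Since also $\ip v\theta-\tau\le2\omega$, the bracket equals $(\ip v\theta-\tau)_+$. These records contribute $0$ to $\sum b_ia_i$, and $(1+K^{-2})vv^\top$ to the Gram matrix.

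\emph{Whitening.} The Gram matrix $\Sigma'$ obtained so far is rational, has a zero $z$-row, and satisfies $\Sigma'\preceq(1+K^{-2})\Sigma\prec I_d$. Symmetric Gaussian elimination writes $\frac12(I_d-\Sigma')$ as a positive rational combination of matrices $aa^\top$ with rational $a$. A positive rational $i/j=ij/j^2$ is a sum of $O(1+\log(ij))$ rational squares, by the binary expansion of $ij$. We thus obtain, in polynomial time, a decomposition $\frac12(I_d-\Sigma')=\sum aa^\top$ with rational vectors satisfying $0<\|a\|\le1$. Treating the last coordinate separately, we let two of them equal $\mathbf e_z/2$ and the others have zero $z$-entry.

For each such $a$, add the two records $(a,\pm(R+\|a\|^{-2}))$. On the ball, both are clipped and their gradients cancel. Now $\sum a_ia_i^\top=I_d$ and $\sum b_ia_i=0$. Only the four records with feature $\mathbf e_z/2$ involve $z$. Their total gradient is odd in $z$, with slope in $[0,1]$. This proves the claim about the last coordinate.

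\emph{Scaling and rounding.} Add records $(0,0)$ until their number $N$ is a square. Multiply all records by $\sqrt N$, and set $C=N$. The averaged field $g$ then equals the sum constructed above, and $H=I_d$. The number of records is polynomial in $T$.

Only the numbers $b$ in \eqref{eq:pair} may be irrational. Round each to a nearby rational, using the same value in both of its groups of records. This preserves $\sum b_ia_i=0$ and $g(0)=0$. Since \eqref{eq:pair} is $2$-Lipschitz in $b$, inverse-polynomial accuracy changes $g$ by at most $1/T$.
\end{proof}

\subsection{Proofs: The two regimes}

Let $\xi_t^p$ be the probe block of $\xi_t$. Let $\mathcal E$ be the event that, for every $t<T$,
\[
 \|\xi_t\|_\infty\le T,\qquad\Big|\frac1{m'}\sum_j(\xi^p_{t,j})_+-\frac1{\sqrt{2\pi}}\Big|\le\delta .
\]
Gaussian concentration gives $\Pr(\mathcal E^c)\le2Tde^{-T^2/2}+2Te^{-m'\delta^2/2}\le e^{-T}$. The map $\theta\mapsto\theta'$ is nonexpansive and fixes $0$, so
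\begin{equation}\label{eq:norm}
 \|\theta_t'\|\le\|\theta_t\|\le\sum_{j<t}\sigma_j\|\xi_j\| .
\end{equation}
If $\max_t\sigma_t=O^*(P^{38})$, then $\|\theta_t\|=O^*(P^{76})\le R$ on $\mathcal E$. In that case \eqref{eq:map} holds along the whole trajectory.

For every $h$, the map $x_j\mapsto x_j'$ in \eqref{eq:map} is odd, with slope in $[0,1]$. Hence $|x_j'|\le|x_j|$. Inspecting its affine pieces gives
\begin{equation}\label{eq:bank}
\begin{aligned}
 h\le-P/2&:\qquad x_j'=x_j\quad\text{or}\quad|x_j'|\ge P/2;\\
 h\ge0&:\qquad|x_j'|\le\tfrac23|x_j|,\quad\text{and}\quad x_j'=(1-\beta^2)x_j\ \text{ if }|x_j|\le h .
\end{aligned}
\end{equation}

The next lemma says that a random walk keeps its variance if it is disturbed only far from the origin.

\begin{lemma}\label{lem:walk}
Let $X_{t+1}=X_t'+\varsigma_t\zeta_t$ for $0\le t<T$, with deterministic $\varsigma_t>0$. Assume that, for some filtration, $X_t'$ is $\mathcal F_t$-measurable, while $\zeta_t\sim\mathcal N(0,1)$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Suppose that, with probability at least $1-e^{-T}$, every $t$ satisfies $X_t'=X_t$ or $|X_t'|\ge L$. If $T\ge2$, $0<V\le\sum_t\varsigma_t^2$ and $2T\sqrt V\le L$, then
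\[
 \E X_T^2\ge V\big(1-4T^2V/L^2-2T^2e^{-T}\big).
\]
\end{lemma}

\begin{proof}
Let $\bar t$ be the largest index with $\sum_{t\ge\bar t}\varsigma_t^2\ge V$, and put $Z:=X_{\bar t}'+\sum_{t\ge\bar t}\varsigma_t\zeta_t$. The increments after $\bar t$ have total variance less than $V$. By Kolmogorov's inequality, with probability at least $1-4V/L^2$ we have $|\sum_{j\ge t}\varsigma_j\zeta_j|\le L/2$ for all $t>\bar t$.

Suppose that this event and the event in the hypothesis both occur. If $X_t'=X_t$ for all $t>\bar t$, then $X_T=Z$. Otherwise, the last $t$ with $X_t'\ne X_t$ shows that $|X_T|\ge L/2$.

Conditionally on $\mathcal F_{\bar t}$, the variable $Z$ is Gaussian with variance at least $V$. Hence, for $0\le a\le T$,
\[
 \Pr(|X_T|\ge a\sqrt V)\ge\Pr(|\zeta_0|\ge a)-4V/L^2-e^{-T}.
\]
Multiply by $2a$ and integrate over $[0,T]$. The claim follows from $\E\min\{\zeta_0^2,T^2\}\ge1-4e^{-T^2/2}\ge1-T^2e^{-T}$.
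\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:no}]
We apply Lemma~\ref{lem:walk} to single coordinates of $r^{T-t}\theta_t$ and $r^{T-t}\theta_t'$. By \eqref{eq:dyn2}, $\varsigma_t=r^{T-1-t}\sigma_t$, so $\sum_t\varsigma_t^2=U(q)/d$.

Suppose first that $U(q)\ge d\bar U$. By Proposition~\ref{prop:data}, we always have $z'=z$ or $|z'|\ge R$. Apply the lemma with $L=T^{-c}R$ and $V=\bar U=O^*(P^{76})$. It gives $F(q)\ge\E z_T^2\ge(1-O^*(\delta))\bar U$.

Now suppose that $U(q)<d\bar U$. Then $\sigma_t^2\le T^{2c}\bar U=O^*(P^{76})$, so \eqref{eq:map} holds on $\mathcal E$. We claim that, on $\mathcal E$,
\begin{equation}\label{eq:down}
 \hat y_t\le1/4\qquad\text{for all }t .
\end{equation}
If $U(q)\le\bar U$, then $\sigma_t=O^*(1)$, and \eqref{eq:norm} gives $|\hat y_t|=O^*(\delta^{20})$. In the remaining case of \eqref{eq:cases} we have $\Psi\le0$, and we argue by induction on $t$. Since $\sum_{i\ne j}w_{ij}(\hat s_i-\hat s_j)_+=\Psi(\hat s)$ and $\mathsf D_j^\pm\ge0$,
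\[
 \hat y'\le\big[\hat y-\cl_1(\beta_y^2\hat y)+2W\delta^{22}|\hat y|\big]+2W\delta .
\]
For $-2\le\hat y\le1/4$, the bracket is at most $\delta^{21}+4W\delta^{22}$. For $\hat y<-2$, it is at most $\hat y+1+|\hat y|/2<0$. The noise changes $\hat y$ by $O^*(\delta^{20})$. This proves \eqref{eq:down}.

Thus $h_t\le-P/2$ on $\mathcal E$. By \eqref{eq:bank}, the lemma applies to each of the $m$ bank coordinates, with $L=T^{-c}P/2$ and $V=\min\{U(q),\bar U\}/d=O^*(1)$. Summing over these coordinates and using $m\ge(1-2\delta^2)d$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:yes}]
Let $S=\{i_1>\dots>i_\ell\}$ be a positive cut. Put
\[
 t_0:=T-M^2/16,\qquad t_1:=t_0+n+M .
\]
For large $T$ we have $t_0\ge2$ and $T-t_1\ge\sqrt T/20$.

\medskip\noindent\emph{Step 1: an ideal trajectory.} For $\mu\in[0,M]$, define
\[
 u_t^*:=2n+1\quad(2\le t<t_0),\qquad u^*_{t_0+j-1}:=2i_j+1-\mu/M\quad(1\le j\le\ell),
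\]
and $u_t^*:=0$ at all other times. Starting from $s_0^*=0$ and $y_0^*=0$, let
\[
 s^*_{t+1,i}=r\big[\sh(s^*_{t,i})+M\Lambda(u_t^*-2i)\big],\qquad y^*_{t+1}=r\big[\sh(y_t^*)+\Psi(s_t^*)\big].
\]
The cells outside $S$ stay at zero, and $s^*_{t,i_j}=\phi(t-t_0-j)$, where
\[
 \phi(a)=0\quad(a<0),\qquad\phi(0)=r\mu,\qquad\phi(a+1)=r(\phi(a)-1)_+\quad(a\ge0).
\]
For $a\ge0$ we have $0\le\phi(a)\le(M-a)_+$. So $s_t^*=0$ unless $t_0<t<t_1$, and $|\Psi(s_t^*)|\le MW$ for all $t$. Consequently $|y_t^*|$ and $|\sh(y_t^*)+\Psi(s_t^*)|$ are at most $(n+M)MW\le M^3$. With \eqref{eq:r}, this gives
\begin{equation}\label{eq:yinc}
 y^*_{t+1}\ge y_t^*+\Psi(s_t^*)-2 .
\end{equation}

Take $\mu=M$. By \eqref{eq:r}, $\phi(0)\ge M-1$ and $0\le\phi(a)-\phi(a+1)\le2$ for $a\ge0$. Hence $\sum_{a=0}^{M-1}\phi(a)\ge M^2/4$. At time $t=t_0+n+a$, with $0\le a<M$, the vector $\phi(a)\mathbf 1_S-s_t^*$ has entries in $[0,2n]$. Therefore $\Psi(s_t^*)\ge\phi(a)-2nW$. The earlier times contribute at least $-nMW$ in total, so
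\[
 \sum_t\Psi(s_t^*)\ge M^2/4-3nMW\ge M^2/8 .
\]
Summing \eqref{eq:yinc} over the $M^2/16-1$ times $t_0\le t\le T-2$ gives $y^*_{T-1}\ge2$.

For $\mu=0$ we have $y^*_{T-1}=0$. By continuity, we can fix $\mu$ so that $y^*_{T-1}=3/4$. Since $y^*_{t+1}=r\sh(y_t^*)$ for $t\ge t_1$, it follows that
\begin{equation}\label{eq:up}
 u_t^*=0,\qquad s_t^*=0,\qquad y_t^*\ge y_{T-1}^*=3/4\qquad(t_1\le t\le T-1).
\end{equation}

\medskip\noindent\emph{Step 2: the schedule.} For $t\le T-2$, set
\[
 \sigma_t:=\begin{cases}\sqrt{2\pi}\,P^{37}u^*_{t+2}/r&\text{if }u^*_{t+2}>0,\\ \sqrt P&\text{otherwise.}\end{cases}
\]
The corresponding charges $q_t^\dagger=2r^2/\sigma_t^2$ are at most $2\delta$. The last step receives the remaining budget, which is at least $\rho-2T\delta$. The noise is nonincreasing, and
\begin{equation}\label{eq:last}
 d\sigma_{T-1}^2\le(1+O^*(\delta))\Fm .
\end{equation}
In Steps 3--5 we work on $\mathcal E$. There \eqref{eq:map} holds, and both $\|x_t\|_\infty$ and $|z_t|$ are at most $T\sum_j\sigma_j=O^*(P^{37})$.

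\medskip\noindent\emph{Step 3: the true trajectory follows the ideal one.} Put $p_0^*:=0$ and $p^*_{t+1}:=\sigma_t\xi_t^p/P^{37}$. We claim that
\begin{equation}\label{eq:follow}
 \|\hat p_t-p_t^*\|_\infty+|\hat u_t-u_t^*|+\|\hat s_t-s_t^*\|_\infty+|\hat y_t-y_t^*|=O^*(\delta)\qquad(t\le T-1).
\end{equation}
Let $\bar t\le T-1$, and assume that the left side is at most $1$ for all $t<\bar t$. At those times the four normalized blocks have entries $O^*(1)$. Hence $\mathsf A_j,\mathsf B_{il},\mathsf C_{ij}=O^*(1)$ and $\mathsf D_j^\pm=O^*(P^{37})$. Using $\sum_l\nu_l(a-l)_+=M\Lambda(a)$, we read from \eqref{eq:map} that
\begin{align*}
 \hat p_j'&=O^*(\delta),& \hat s_i'&=\sh(\hat s_i)+M\Lambda(\hat u-2i)+O^*(\delta),\\
 \hat u'&=\frac1{m'}\sum_j(\hat p_j)_++O^*(\delta),& \hat y'&=\sh(\hat y)+\Psi(\hat s)+O^*(\delta).
\end{align*}
The noise changes $\hat u$, $\hat s_i$ and $\hat y$ by $O^*(\delta^{21})$.

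We bound the four errors in turn, for $t\le\bar t$. The error in $\hat p$ is $O^*(\delta)$ directly. The definition of $\mathcal E$ then gives
\[
 \hat u_{t}=\frac{r\sigma_{t-2}}{\sqrt{2\pi}\,P^{37}}+O^*(\delta)=u_t^*+O^*(\delta)\qquad(t\ge2),
\]
while $\hat u_0=0$ and $\hat u_1=O^*(\delta)$. The functions $\sh$ and $\Lambda$ are $1$-Lipschitz. So the error in $\hat s$ grows by $O^*(\delta)$ per step, and is $O^*(\delta)$ after at most $T$ steps. The same argument applies to $\hat y$, since $\Psi$ is $2W$-Lipschitz for $\|\cdot\|_\infty$. None of these bounds depends on $\bar t$, and their sum is below $1$. Induction on $\bar t$ proves \eqref{eq:follow}.

\medskip\noindent\emph{Step 4: the countdown.} Let $t_1\le t\le T-1$. Then $\sigma_{t-1}=\sqrt P$. By \eqref{eq:up} and \eqref{eq:follow}, the entries of $\hat p_t,\hat u_t,\hat s_t$ are $O^*(\delta)$, while $\hat y_t=O^*(1)$ and $h_t\ge P/3$. Hence $\mathsf A_j\le|\hat p_j|$, $\mathsf B_{il}=0$ and $\mathsf C_{ij}\le2\|\hat s\|_\infty$. From \eqref{eq:map} and \eqref{eq:bank},
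\[
 \|p_t'\|_\infty\le3\delta\|p_t\|_\infty,\qquad\|s_t'\|_\infty\le3\delta\|s_t\|_\infty,\qquad\|x_t'\|_\infty\le\tfrac23\|x_t\|_\infty .
\]
For $t>t_1$, the first bound gives $\|\hat p_t\|_\infty=O^*(\delta^2)$. Then $\mathsf A_j=0$, and so $|u_t'|\le2\delta|u_t|$.

Thus $\Omega_t:=\|(p_t,u_t,s_t,x_t)\|_\infty$, measured in the original units, satisfies $\Omega_{t+1}\le\frac23\Omega_t+T\sqrt P$ for $t_1<t\le T-2$. It follows that
\[
 \Omega_{T-1}\le3T\sqrt P+(2/3)^{T-t_1-2}R\le4T\sqrt P .
\]

\medskip\noindent\emph{Step 5: the last step.} At time $T-1$ we have $\hat y=3/4+O^*(\delta)$ and $\|x\|_\infty\le h\le P$. By \eqref{eq:bank} and Step 4,
\[
 \|(p',u',s',x')\|_\infty\le3\delta\,\Omega_{T-1}\le12T\sqrt\delta .
\]
The bound on $\Omega_{T-1}$ also gives $\mathsf C_{ij}=0$ and $\mathsf D_j^++\mathsf D_j^-=2h\le2P$. Hence $|\hat y'|\le2\delta^{21}+2\delta^{38}\le3\delta^{21}$, which means that $|y'|\le3\delta\sqrt m$. Finally, $|z'|=O^*(P^{37})=O^*(\delta\sqrt m)$. Altogether, $\|\theta'_{T-1}\|^2=O^*(\delta d)$ on $\mathcal E$.

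By \eqref{eq:norm}, $\E\|\theta'_{T-1}\|^4$ is polynomially bounded in $T$. By the Cauchy--Schwarz inequality, $\mathcal E^c$ therefore contributes at most $1$ to $\E\|\theta'_{T-1}\|^2$. Together with \eqref{eq:dyn2} and \eqref{eq:last}, this gives
\[
 F(q^\dagger)=r^2\,\E\|\theta'_{T-1}\|^2+d\sigma_{T-1}^2\le(1+O^*(\delta))\Fm .\qedhere
\]
\end{proof}

\end{document}
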